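# Coupled Subspace Adaptation, One Merged Example at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor trained on a *source* distribution can generalize to a *target* distribution with novel features, provided those features are coupled to shared ones. How little is needed to prove this? We give a short proof of the generalization bound of Blitzer, Foster and Kakade, with the same constant. For each target direction, we merge the training set into a single example that lies in the target subspace. Least squares fits this example exactly, so the error in that direction is the noise in one label. The proof needs no soundness lemma, no matrix inverse, and no assumption on the quality of the source projection. We also show that a choice of coordinates made inside the original proof is a necessary part of the statement.

## 1 Introduction

In domain adaptation, useful target features may never occur in the labeled source data. Blitzer, Foster and Kakade [1] tie the weights of such features to those of shared features through a projection. Their main theorem bounds the expected target regret of least squares by $\frac1n\sum_i 1/\lambda_i$, where $\lambda_i$ measures how much the $n$ training inputs vary in the $i$th relevant target direction.

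An example conveys our proof. Suppose we train on book reviews and test on kitchen reviews. One coordinate counts the shared word *excellent*. A second, specific to books, is $+1$ for *fascinating* and $-1$ for *predictable*. Neither of the training inputs $(1,1)$ and $(1,-1)$ could be a kitchen review, but their average $(1,0)$ could. By linearity, the average of their labels is an unbiased label for it. We show that the training set yields one such merged example for each target direction, and that the learned weight in that direction is the merged label.

The tools are classical. Least squares is analyzed coordinate by coordinate in an eigenbasis in [1] and in [4, 6]. Isolating a coefficient with a single normal equation is a familiar way to prove the Frisch–Waugh–Lovell theorem [5, 7, 8]. Closest in spirit is work in causal inference that views regression as reweighting a sample toward a target covariate profile [2, 3]. Our contribution is to observe that, in the coupled model, these weights carry the raw inputs into the target subspace. The model then only has to be correct there, and the step of [1] that proves it correct on both domains disappears. Section 4.2 compares the proofs.

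## 2 Setting

We use the model of [1]. Inputs $X$ lie in a finite-dimensional vector space $\mathcal X$, outputs $Y$ are real, and both have finite second moments. The domain $D$ is either the source $s$ or the target $t$.

**Assumption 1.** *(Identical Tasks) One vector $\beta$ satisfies $\mathbb E[Y\mid X,D=d]=\beta\cdot X$ for both $d=s$ and $d=t$.*

Let $\mathcal X_d$ be the smallest subspace containing $X$ almost surely in domain $d$. Two linear functions that agree almost surely in domain $d$ agree on all of $\mathcal X_d$, since the set where they agree is a subspace.

We may take $\mathcal X=\mathcal X_s+\mathcal X_t$. Put $\mathcal X_{s,t}=\mathcal X_s\cap\mathcal X_t$, and let $\mathcal X_{s,\perp}$ and $\mathcal X_{t,\perp}$ be complements of it in $\mathcal X_s$ and $\mathcal X_t$. Every vector then splits uniquely as
$$x=[x]_{s,t}+[x]_{s,\perp}+[x]_{t,\perp},$$
and $x\in\mathcal X_t$ exactly when $[x]_{s,\perp}=0$. No inner product is prescribed, so the complements remain to be chosen.

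### 2.1 Projections and the Coupled Predictor

**Assumption 2.** *(Dimensionality Reduction) Each domain $d$ has a linear projection $\Pi_d$ and a vector $\beta_d$ with $\mathbb E[Y\mid X,D=d]=\beta_d\cdot\Pi_dX$. The map $\Pi_t$ is given on $\mathcal X_t$ and is extended by zero on $\mathcal X_{s,\perp}$.*

We use only the linearity of these maps, and we identify the range $\Pi_t\mathcal X_t$ of $\Pi_t$ with $\mathbb R^k$. The coupled predictor with weights $w=(w_t,w_s)$ is the linear function
$$f_w(x)=w_t\cdot\Pi_tx+w_s\cdot\Pi_s[x]_{s,\perp}.$$
On the target subspace its second term vanishes, and the two assumptions describe the same conditional mean. Thus
$$f_w(x)=w_t\cdot\Pi_tx\quad\text{and}\quad\beta\cdot x=\beta_t\cdot\Pi_tx\qquad\text{for all }x\in\mathcal X_t.\tag{1}$$

### 2.2 The Training Sample

The training inputs $x_1,\dots,x_n$ are fixed. Each lies in $\mathcal X_s$ or in $\mathcal X_t$, so mixed samples are allowed. The labels $y_j$ are independent, with $\mathbb Ey_j=\beta\cdot x_j$. Write
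$$\Sigma_t=\mathbb E[(\Pi_tX)(\Pi_tX)^\top\mid D=t],\qquad \Sigma_{s\to t}=\frac1n\sum_j(\Pi_tx_j)(\Pi_tx_j)^\top.$$

As in the proof in [1], we choose $\mathcal X_{s,\perp}$ so that the source-specific and shared parts are uncorrelated, meaning $\sum_j[x_j]_{s,\perp}[x_j]_{s,t}^\top=0$. If $[x_j]_{s,\perp}\ne0$, then $x_j\in\mathcal X_s$ and so $\Pi_tx_j=\Pi_t[x_j]_{s,t}$. This choice therefore gives
$$\sum_j[x_j]_{s,\perp}(\Pi_tx_j)^\top=0.\tag{2}$$
Section 4.1 shows that the choice is always available and that the bound can fail without it.

## 3 Generalization from Merged Examples

By (1), one point of $\mathcal X_t$ can stand in for any other with the same projection. For completeness, we first use this to recover the infinite-sample result of [1]. The main proof does not depend on it.

**Theorem 3.** *(Perfect Transfer [1]) If $\Pi_t\mathcal X_{s,t}=\Pi_t\mathcal X_t$, then every $w$ minimizing the source square loss also minimizes the target square loss.*

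*Proof.* Any $x$ is the sum of $x-[x]_{s,\perp}\in\mathcal X_t$ and $[x]_{s,\perp}\in\mathcal X_s$. Applying the assumptions to each part gives
$$\beta\cdot x=\beta_t\cdot\Pi_tx+\beta_s\cdot\Pi_s[x]_{s,\perp}.\tag{3}$$
So the conditional mean is a coupled predictor, and a source minimizer $f_w$ agrees with it on $\mathcal X_s$. Given $x\in\mathcal X_t$, pick $x'\in\mathcal X_{s,t}$ with $\Pi_tx'=\Pi_tx$. By (1), $f_w(x)=f_w(x')=\beta\cdot x'=\beta\cdot x$. □

With a finite sample, we build the stand-in from the training set. This gives the main theorem of [1].

**Theorem 4.** *(Generalization [1]) Suppose $\operatorname{Var}(y_j)\le1$ for all $j$, and take coordinates with $\Sigma_t=I$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\Sigma_{s\to t}$ and let $\mathcal L_t$ be the target square loss. In the setting of Section 2, any minimizer $\hat w$ of $\sum_j(f_w(x_j)-y_j)^2$ satisfies*
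$$\mathbb E[\mathcal L_t(\hat w_t,\hat w_s)]-\mathcal L_t(\beta_t,\beta_s)\le\frac1n\sum_i\frac1{\lambda_i},$$
*where the expectation is over the labels and $1/0=\infty$.*

*Proof.* Assume every $\lambda_i>0$, and rotate $\mathbb R^k$ so that $\Sigma_{s\to t}$ is diagonal. Since $\beta_t\cdot\Pi_tX$ is the target conditional mean and $\Sigma_t=I$, the regret is $\sum_i(\hat w_{t,i}-\beta_{t,i})^2$.

Fix $i$ and merge the sample into one example:
$$(\bar x,\bar y)=\sum_ja_j\,(x_j,y_j),\qquad a_j=\frac{(\Pi_tx_j)_i}{n\lambda_i}.$$
Then $\bar x\in\mathcal X_t$ by (2), and $\Pi_t\bar x$ is the $i$th unit vector because $\Sigma_{s\to t}$ is diagonal. The derivative of the training loss in $w_{t,i}$ vanishes at $\hat w$, which says $\sum_ja_j(f_{\hat w}(x_j)-y_j)=0$. By linearity and (1),
$$\bar y=f_{\hat w}(\bar x)=\hat w_{t,i},\qquad \mathbb E\bar y=\beta\cdot\bar x=\beta_{t,i}.$$
Hence $\mathbb E(\hat w_{t,i}-\beta_{t,i})^2=\operatorname{Var}(\bar y)\le\sum_ja_j^2=1/(n\lambda_i)$. Sum over $i$. □

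The proof never uses the source half of Assumption 2. The bound therefore holds for every linear $\Pi_s$, even one for which no coupled predictor is correct on the source.

The proof also supplies the bias term that [1] mentions for missing directions. If $\lambda_i=0$, then $(\Pi_tx_j)_i=0$ for all $j$, so the training loss ignores $w_{t,i}$ and we may set $\hat w_{t,i}=0$. The other coordinates are treated as before, and the expected regret is at most
$$\sum_{i:\lambda_i>0}\frac1{n\lambda_i}+\sum_{i:\lambda_i=0}\beta_{t,i}^2.$$

## 4 Discussion

### 4.1 Validity of the Coordinate Choice

The complement required in Section 2.2 always exists. Start from any complement $S$ of $\mathcal X_{s,t}$ in $\mathcal X_s$. Write each source input as $x_j=c_j+r_j$ with $c_j\in\mathcal X_{s,t}$ and $r_j\in S$. Let the linear map $L:S\to\mathcal X_{s,t}$ minimize $\sum_j\|c_j-Lr_j\|^2$ in any Euclidean norm. Stationarity gives $\sum_jr_j(c_j-Lr_j)^\top=0$.

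Now take $\mathcal X_{s,\perp}=(I+L)S$. The source-specific and shared parts of $x_j$ become $(I+L)r_j$ and $c_j-Lr_j$, whose outer products sum to zero. Target inputs have no source-specific part and contribute nothing.

This choice affects $\Pi_t$ outside $\mathcal X_t$, and hence affects the $\lambda_i$. It must therefore be read as part of the theorem, although [1] introduces it only in the proof.

For example, let the source be uniform on $\{(1,1),(1,0),(1,-1)\}$ and let the target be concentrated at $(1,0)$. Let $Y$ be standard normal and independent of $X$, and let $\Pi_s=I$. Train on $x_1=(1,1)$ and $x_2=(1,0)$. Least squares interpolates both points, so it predicts $y_2$ on the target and has expected regret $1$.

- If $\mathcal X_{s,\perp}$ is the second axis, then $\lambda_1=1$ and the formula gives the false bound $1/2$. The two parts are uncorrelated under the source *distribution* here, so decorrelation must refer to the *sample*.
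- If $\mathcal X_{s,\perp}$ is spanned by $(1,1)$, then (2) holds, $\lambda_1=1/2$, and Theorem 4 gives exactly $1$.

Appendix A extends the proof to arbitrary complements and determines exactly when the original bound survives.

### 4.2 Alternative Proofs

The original argument first proves a soundness lemma, which is (3) on each domain. It then decouples $\hat w_t$ from $\hat w_s$, solves for it using $\Sigma_{s\to t}^{-1}$, and expands the error in the $\Sigma_{s\to t}^{-2}$ norm.

The shortest other route we know is the textbook matrix calculation. Let $Z$ and $U$ have rows $(\Pi_tx_j)^\top$ and $(\Pi_s[x_j]_{s,\perp})^\top$. The steps compare as follows.

| Step | Matrix calculation | Merged example |
|---|---|---|
| Model | Prove soundness, to write $y=Z\beta_t+U\beta_s+\eta$ with centered noise $\eta$ | Not needed |
| Estimator | Split the normal equations into blocks and invert $Z^\top Z$ | One partial derivative |
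| Mean | Substitute the model and cancel $U\beta_s$ | Evaluate (1) at $\bar x$ |
| Variance | Bound $(Z^\top Z)^{-1}Z^\top\operatorname{Cov}(\eta)Z(Z^\top Z)^{-1}$ and take its trace | Variance of one weighted sum |

The estimator is the same, and our weights $a_j$ form a row of $(Z^\top Z)^{-1}Z^\top$. The earlier arguments are already elementary, so the saving in length is modest. The structural saving is that the single fact $\bar x\in\mathcal X_t$ replaces both the soundness lemma and the block decoupling, and removes a hypothesis with them.

## 5 Conclusion

Under the coupled representation, a training sample contains one target example for each eigendirection with $\lambda_i>0$. Its label is unbiased and has variance at most $1/(n\lambda_i)$. Least squares interpolates these examples, and the generalization bound is the sum of these variance bounds.

## A Appendix

Here we allow any complement $\mathcal X_{s,\perp}$, so (2) may fail. We keep both assumptions and the normalization $\Sigma_t=I$. Following the residualization idea of [5, 8], let $P$ be the orthogonal projection onto the column space of $U$, and put
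$$\tilde\Sigma=\tfrac1nZ^\top(I-P)Z,$$
with $Z$ and $U$ as in Section 4.2. Let $\mu_i$ be the eigenvalues of $\tilde\Sigma$.

**Proposition 5.** *(Arbitrary Complements)*

*(a) If all $\mu_i>0$ and all label variances are at most $1$, the expected regret is at most $\frac1n\sum_i1/\mu_i$. Equality holds when all label variances equal $1$.*

*(b) If all $\lambda_i>0$ and all label variances equal $1$, the bound of Theorem 4 holds for every empirical minimizer if and only if $U^\top Z=0$.*

*Proof.* (a) Rotate so that $\tilde\Sigma$ is diagonal, and let $e_i$ be the $i$th unit vector. Merge the sample with the weights $a=(I-P)Ze_i/(n\mu_i)$. Then
$$\Pi_t\bar x=Z^\top a=e_i,\qquad\Pi_s[\bar x]_{s,\perp}=U^\top a=0,\qquad\|a\|^2=\frac1{n\mu_i}.$$
The vector $a$ lies in the span of the columns of $Z$ and $U$, so it is orthogonal to the least squares residual. Thus $\bar y=f_{\hat w}(\bar x)=\hat w_{t,i}$. Identity (3) holds for any complement and gives $\mathbb E\bar y=\beta\cdot\bar x=\beta_{t,i}$. Finally, $\operatorname{Var}(\bar y)\le\|a\|^2$, with equality for unit variances. Sum over $i$.

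(b) We have $\Sigma_{s\to t}-\tilde\Sigma=\frac1n(PZ)^\top(PZ)$. If $U^\top Z=0$, this vanishes and (a) gives the bound. Otherwise it is positive semidefinite with positive trace, so the ordered eigenvalues satisfy $\mu_i\le\lambda_i$ with at least one strict inequality.

If all $\mu_i>0$, the equality in (a) then violates the bound. If some $\mu_i=0$, there are $v\ne0$ and $v'$ with $Zv+Uv'=0$. Adding multiples of $(v,v')$ to a minimizer gives minimizers with arbitrarily large expected regret. □
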